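# Tight Bounds for Scalable Non-Monotone Submodular Cover and Ground Set Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular Cover (SC) asks for a cheapest subset of $n$ elements whose value under a submodular function $f$ reaches a threshold $\tau$. When $f$ is not monotone, getting past $\tau/2$ takes exponentially many queries. The known scalable approach filters the ground set down to a small summary and confines the expensive search to it. This paper determines the limits of that approach.

Given a bound $B$ on the optimal cost, one pass retains a set of cost $\alpha B$ and value nearly $\frac{\alpha}{1+\alpha}\tau$. It is proven that any constant improvement requires $n\cdot 2^{\Omega(B)}$ queries, even if the summary may keep a small constant fraction of the ground set. The case $\alpha=1$ shows that the optimal containment factor for non-monotone pruning is $1/2$, which settles a problem of Kuhnle (2026). It is also proven that an efficiently computable summary containing a set of value $(1-\epsilon)\tau$ needs $\Omega(B/\epsilon^2)$ elements, matching the algorithm of Crawford (2021). Both limits on summaries extend to functions given by circuits, unless $\mathrm{NP}=\mathrm{RP}$.

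## 1 Introduction

Graph cuts, revenue in social networks, and diversity-aware summarization are all modeled by submodular functions whose value can fall when an element is added. A function $f:2^U\to\mathbb{R}$ is *submodular* if $f(S\cup\{x\})-f(S)\ge f(T\cup\{x\})-f(T)$ whenever $S\subseteq T$ and $x\notin T$. It is *monotone* if these differences are never negative. Monotonicity is not assumed in the following problem.

**Problem 1 (SC).** Given a submodular $f:2^U\to\mathbb{R}_{\ge0}$ with $|U|=n$, positive additive costs $w$, and a threshold $\tau\le\max_X f(X)$, minimize $w(X)$ subject to $f(X)\ge\tau$. The optimal cost is denoted $OPT$.

Crawford (2021) showed that polynomially many queries cannot guarantee a fraction of $\tau$ above one half. The same work introduced the subroutine STREAM, which offers a way past this limit on large data sets. Given $B\ge OPT$, it reads $U$ once and keeps elements of total cost $O(B/\epsilon^2)$, some subset of which has value at least $(1-\epsilon)\tau$. Any solver, including exhaustive search, can then be run on what was kept. The task performed by STREAM is the following.

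**Problem 2 (Pruning for SC).** Given an instance of SC and a budget $B\ge OPT$, find a small $P\subseteq U$ that contains a set $X$ with $w(X)\le\alpha B$ and $f(X)\ge\beta\tau$. Such a $P$ is an *$(\alpha,\beta)$-summary*. The set $X$ need not be identified.

For monotone $f$, the greedy algorithm reaches $\beta=1-\epsilon$ at cost about $B\ln(1/\epsilon)$. This is exponentially better in $\epsilon$ than STREAM. The hardness of non-monotone maximization does not explain the gap, since pruning leaves the maximization to the solver. One might therefore blame the single pass. It is shown here that the gap is caused by non-monotonicity, and that it persists with random access and subexponentially many queries per element.

**Contributions.** Theorem 1 shows that $\beta=\alpha/(1+\alpha)$ is a threshold for scalable algorithms. Exceeding it takes $2^{\Omega(B)}$ queries *per element of $U$*, however large $U$ is. This holds for algorithms that return a solution, and also for those that return a summary of up to a small constant fraction of $U$.

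Theorem 2 shows that the $O(B/\epsilon^2)$ size of the summary kept by STREAM is optimal, even if the cost of $X$ is unrestricted.

Theorem 3 shows that one pass matches both lower bounds. Its algorithm is a retuning of known ones; the new results are the lower bounds. Theorem 4 extends the lower bounds on summaries to explicitly represented functions.

The table gives the resulting limits for unit costs, polynomially many queries, and summaries of size polynomial in $B$.

| | Monotone | Non-monotone, previously | Non-monotone, here |
|---|---|---|---|
| Best $\beta$ for $\alpha=1$ | $1-1/e$ | $1/2$ to $1-1/e$ | $1/2$ |
| Least $\alpha$ for $\beta=1-\epsilon$ | $\ln\frac1\epsilon$ | $\ln\frac1\epsilon$ to about $\frac2\epsilon$ | $\frac1\epsilon-1$ |
| Least size for $\beta=1-\epsilon$ | $\Theta(B\ln\frac1\epsilon)$ | $\Omega(B\ln\frac1\epsilon)$ to $O(B/\epsilon^2)$ | $\Theta(B/\epsilon^2)$ |

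**Definitions and Notation.** 1) $\Delta f(X,x)=f(X\cup\{x\})-f(X)$. 2) $a_+=\max\{a,0\}$. 3) Elements of cost above $B$ are discarded, and $w_{max}$ is the largest remaining cost. 4) A *transversal* of a collection of disjoint blocks has exactly one element from each block. 5) Algorithms may be adaptive and randomized, and may query $f$ on sets of any size.

## 2 Related Work

Monotone SC has a logarithmic approximation (Wolsey, 1982). For non-monotone $f$, Crawford (2021) obtained value $(1-\epsilon)\tau/2$ at cost $O(OPT/\epsilon^2)$. The cost ratio was improved to $O(1/\epsilon)$ by Feldman and Kuhnle (2025), and with fewer queries by Liu and Zhang (2026). These improvements concern value near $\tau/2$. For value $(1-\epsilon)\tau$, Chen and Crawford (2023) search a summary of size $O(OPT/\epsilon^2)$ for a set of size about $2\,OPT/\epsilon$.

Kuhnle (2026) studied pruning under a cardinality constraint. He proved that $1-1/e$ is the optimal containment factor for monotone functions, achieved $1/2-\epsilon$ for non-monotone functions, and left the gap open. Alaluf et al. (2020) achieve $1/2-\epsilon$ in one pass followed by exhaustive search. Rubinstein and Zhao (2022) gave a $0.539$-approximation with $n\cdot2^{\tilde O(B)}$ queries. Theorem 1 shows that their query bound is optimal up to logarithmic factors in the exponent. They also prune with factor $0.5029$ when $f$ is symmetric, so Theorem 1 cannot hold for symmetric functions.

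Two kinds of lower bound at $1/2$ were known. The instance of Feige et al. (2011) has $n=2B$, so its entire ground set is a small summary. The streaming bounds of Alaluf et al. (2020), Feldman et al. (2020), and Rubinstein and Zhao (2022) rely on discarded elements being lost. Neither kind applies to pruning with random access.

The construction below builds on several earlier ideas. Hiding an optimum behind a function that agrees with $f$ on typical sets is due to Nemhauser and Wolsey (1978), Feige et al. (2011), and Vondrák (2013). In the streaming bound of Alaluf et al., one late element separates optimal elements from decoys; here a hidden subset plays that role. A directed edge from a rarely chosen element to an almost always chosen element also appears as an extremal example in Du (2026). The passage to explicit functions follows Dobzinski and Vondrák (2012).

## 3 Lower Bounds and Theoretical Guarantees

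The two lower bounds are stated first. In both, $c,C>0$ are absolute constants, and all instances have unit costs and $OPT\le B$.

**Theorem 1.** *Let $\alpha\ge1$ and $0<\epsilon\le1/(1+\alpha)$. For infinitely many $B$, and every $n\ge CB/\epsilon^6$, there is a distribution of instances on $n$ elements with the following property. Any algorithm making at most $n\exp(c\epsilon^4B)$ queries returns an $\left(\alpha,\frac{\alpha}{1+\alpha}+\epsilon\right)$-summary of size at most $\epsilon n/32$ with probability at most $\exp(-c\epsilon^4B)$.*

A solution $X$ is itself a summary, of size at most $\alpha B\le\epsilon n/32$. Theorem 1 therefore also applies to ordinary bicriteria algorithms. Taking $n\ge\mathcal T(B)$ shows that no algorithm with $n\cdot2^{o(B)}+\mathcal T(B)$ queries beats $\alpha/(1+\alpha)$ by a constant, whatever the function $\mathcal T$. Since $\max_{|X|\le B}f(X)\ge\tau$, the case $\alpha=1$ gives the same conclusions for maximization and pruning under a cardinality constraint.

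**Theorem 2.** *Let $0<\epsilon\le2^{-15}$. For infinitely many $B$, there is a distribution of instances on $n=O(B/\epsilon^2)$ elements with the following property. For any algorithm making at most $n\exp(c\epsilon^4B)$ queries, the output $P$ satisfies*
$$|P|\le2^{-15}B/\epsilon^2\qquad\text{and}\qquad\max_{X\subseteq P}f(X)\ge(1-\epsilon)\tau$$
*with probability at most $\exp(-c\epsilon^4B)$.*

The instances within each distribution are isomorphic, so revealing $OPT$ to the algorithm does not help. Both theorems rest on one function, presented in Section 3.1. They are proven in Sections 3.2 and 3.3, and the matching algorithm is given in Section 3.4.

### 3.1 The Function $g$

The ground set consists of a large set $L$ and a small set $H$. They contain hidden subsets $R\subseteq L$ and $G\subseteq H$, where $|R|=k$ and $G$ is a small fraction of $H$.

An ordinary element of $L$ is worth about $1/k$ times the fraction of $H$ that is *left out* of the solution. If $H$ is given value $\alpha$, then a set of $\alpha k$ elements can collect $\alpha$ from $H$ or $\alpha$ from $L$, but not both. An element of $R$ responds only to the fraction of $G$ that is left out. Hence
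$$O=R\cup(H\setminus G)$$
is worth nearly $\alpha+1$.

To recognize an element of $R$, a query must contain it and must also be biased against $G$. The construction has to make this exact for queries of every size while preserving submodularity.

**Parameters.** Let $\eta\le2^{-5}$ be a power of two, and let $k$ be a positive multiple of $\eta^{-6}$. Setting A is used for Theorem 1. Setting B, in which $\eta\le2^{-8}$, is used for Theorem 2.

| | $\xi$ | $\delta$ | $\delta_0$ | $\lambda$ | $m$ |
|---|---|---|---|---|---|
| Setting A | $\eta$ | $\eta^4$ | $0$ | $\delta/(4\eta^3)=\eta/4$ | any integer $\ge6/\eta^6$ |
| Setting B | $1/8$ | $12\eta$ | $\delta$ | $\delta/(4\eta^2)=3/\eta$ | $4/\eta^2$ |

Put $Y=3/(\eta\xi)$. In both settings, $Y/m\le\delta/2$ and $\delta\ge\eta^4$.

**Ground set.** The set $L$ consists of $k$ blocks of size $m$. The set $H$ consists of $\eta^2k$ blocks of size $1/\eta$. Let $R$ and $G$ be independent uniformly random transversals of $L$ and $H$. Fewer than $k$ dummy elements, which affect no value, may be added. In any case $n\le2mk$. The budget is $B=(1+\eta)k\ge|O|$.

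A set $S$ has visible coordinates
$$y=\frac{|S\cap L|}{k},\qquad u=\frac{|H\setminus S|}{|H|},$$
and hidden coordinates
$$s=\frac{|S\cap R|}{k},\qquad z=\frac{|S\cap(L\setminus R)|}{k},\qquad t=\frac{|G\setminus S|}{|G|},\qquad v=\frac{|(H\setminus G)\setminus S|}{|H\setminus G|}.$$
Thus $y=s+z$ and $u=\eta t+(1-\eta)v$.

**Definition of $g$.** Let
$$r(y)=\frac1{1+\eta y/3},\qquad \phi(y)=y\,r(y),\qquad \chi(z)=(1-\eta)\big(r(z+1)-\xi\big)_+^2.$$
The function $\phi$ is a slowly saturating version of $y$. The cutoff $\chi$ removes the hidden structure from large sets. Next let
$$p(b)=\begin{cases}0,& b\le\eta,\\ (b-\eta)^2/(4\eta),&\eta\le b\le3\eta,\\ b-2\eta,& b\ge3\eta,\end{cases}$$
$$D(s,b)=\big(\min\{s,\delta\}-\delta_0\big)\,p(b)+(s-\delta)_+\,(b-2\eta).$$
Finally, define
$$g_0(S)=(u+2\eta)\phi(y)+\lambda(1-u^2)+\delta_0,\qquad g(S)=g_0(S)+\chi(z)\,D(s,t-v).$$
The function $g_0$ does not depend on $R$ or $G$.

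#### 3.1.1 Theoretical Guarantees of $g$

**Lemma 1.** *For every $R$ and $G$, the function $g$ is non-negative and submodular.*

*Proof.* We first bound the ingredients. Differentiation gives $\phi'=r^2$ and $\phi''=-\frac{2\eta}3r^3$. Write $\bar r=r(z+1)$. Where $\bar r>\xi$,
$$\chi'=-\tfrac{2\eta}{3}(1-\eta)(\bar r-\xi)\bar r^2,\qquad \chi''=\tfrac{2\eta^2}{9}(1-\eta)(3\bar r-2\xi)\bar r^3.$$
Both vanish where $\bar r<\xi$, and $\chi'$ is continuous. Since $y\le z+1$, we have $\bar r\le r(y)\le1$. Therefore, with $\chi$ evaluated at $z$ and $\phi$ at $y$,
$$0\le\chi\le(1-\eta)\phi',\quad 0\le-\chi'\le(1-\eta)|\phi''|,\quad 0\le\chi''\le\eta|\phi''|,\quad |\phi''|\le\eta\phi',\quad\phi'\le1. \tag{1}$$

The function $p$ is continuously differentiable. It satisfies $(b-2\eta)_+\le p(b)\le b_+$, $0\le p'\le1$, and $0\le p''\le1/(2\eta)$.

Let subscripts denote partial derivatives. Then $D_s=p(b)$ for $s<\delta$ and $D_s=b-2\eta$ for $s>\delta$, so $D_s$ can only jump downward at $s=\delta$. Also,
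$$D_b=(\min\{s,\delta\}-\delta_0)p'(b)+(s-\delta)_+$$
is continuous. For $b=t-v$ it follows that
$$D\le s\le1,\qquad D_s\ge-(v+2\eta),\qquad|D_b|\le1,\qquad0\le D_{sb}\le1,\qquad|D_{bb}|\le\frac{\delta}{2\eta}. \tag{2}$$
Moreover, $D_{bb}\ge0$ in Setting A and $D_{bb}\le0$ in Setting B.

*Non-negativity.* We have $D(0,b)\ge-\delta_0$, so (2) gives $D\ge-\delta_0-s(v+2\eta)$. Now use (1), together with $(1-\eta)v\le u$ and $s\phi'(y)\le y\phi'(y)\le\phi(y)$. This gives
$$\chi D\ge-\delta_0-(u+2\eta)\phi(y),$$
and hence $g\ge0$.

*Submodularity.* Regard $g$ as a function of $(s,z,t,v)\in[0,1]\times[0,\infty)\times[0,1]^2$. Its first partial derivatives are
$$g_s=(u+2\eta)\phi'+\chi D_s,\qquad g_z=(u+2\eta)\phi'+\chi'D,$$
$$g_t=\eta(\phi-2\lambda u)+\chi D_b,\qquad g_v=(1-\eta)(\phi-2\lambda u)-\chi D_b.$$
Along every line parallel to an axis, these are piecewise smooth. They are also continuous, apart from the downward jump of $g_s$ as $s$ crosses $\delta$. Their monotonicity can therefore be read from the second derivatives.

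For the coordinates of $L$, (1) and (2) give
$$\begin{aligned}
g_{ss}&=(u+2\eta)\phi''\le0,\\
g_{sz}&=(u+2\eta)\phi''+\chi'D_s\le|\phi''|\big((1-\eta)(v+2\eta)-(u+2\eta)\big)\le0,\\
g_{zz}&=(u+2\eta)\phi''+\chi''D\le|\phi''|(\eta-2\eta)\le0.
\end{aligned}$$
For one coordinate of $L$ and one of $H$, they give
$$\begin{aligned}
g_{st}&=\eta\phi'+\chi D_{sb}\ge0,\\
g_{sv}&=(1-\eta)\phi'-\chi D_{sb}\ge0,\\
g_{zt}&=\eta\phi'+\chi'D_b\ge\eta\phi'-|\phi''|\ge0,\\
g_{zv}&=(1-\eta)\phi'-\chi'D_b\ge(1-\eta)(\phi'-|\phi''|)\ge0.
\end{aligned}$$
For the coordinates of $H$,
$$g_{tt}=-2\lambda\eta^2+\chi D_{bb},\qquad g_{vv}=-2\lambda(1-\eta)^2+\chi D_{bb},\qquad g_{tv}=-2\lambda\eta(1-\eta)-\chi D_{bb}.$$
All three are non-positive:

- In Setting A, $D_{bb}\ge0$ gives $g_{tv}\le0$. The identity $2\lambda\eta^2=\delta/(2\eta)$ gives $g_{vv}\le g_{tt}\le0$.
- In Setting B, $D_{bb}\le0$ gives $g_{tt},g_{vv}\le0$. The identity $2\lambda\eta=\delta/(2\eta)$ and the bound $\chi\le1-\eta$ give $g_{tv}\le0$.

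Consequently each of $g_s$, $g_z$, $-g_t$, and $-g_v$ is non-increasing in $s,z$ and non-decreasing in $t,v$.

Adding a non-dummy element $x$ to $S$ raises $s$ or $z$, or lowers $t$ or $v$, by a fixed amount. So $\Delta g(S,x)$ is the integral of one of these four functions over a segment of fixed length. Enlarging $S$ shifts the segment toward larger $s,z$ and smaller $t,v$, which cannot increase the integral. ∎

**Lemma 2.** *(i) Every set $S$ satisfies $g(S)\le g_0(S)+s$. (ii) $g(O)\ge g_0(O)+1-4\eta-2\xi-\delta_0$.*

*Proof.* Item (i) follows from $0\le\chi\le1$ and $D\le s$. The set $O$ has $s=t=1$ and $z=v=0$. Since $r(1)\ge1-\eta/3$,
$$g(O)-g_0(O)\ge(1-\eta)(1-\eta/3-\xi)^2(1-\delta_0)(1-2\eta)\ge1-4\eta-2\xi-\delta_0.$$
This proves item (ii). ∎

The next lemma shows that a query rarely detects the hidden sets. Its factor $1/m$ is the source of the factor $n$ in Theorem 1.

**Lemma 3.** *Fix a set $S$.*

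*(i) If $g(S)\ne g_0(S)$, then $y<Y$, and either $s>\delta$ or $t-u>\eta/2$. In Setting A, also $s>0$.*

*(ii) $\Pr_{R,G}[g(S)\ne g_0(S)]\le\frac{3Yk}{m}e^{-\eta^4k/6}$.*

*Proof.* If $y\ge Y$, then $r(z+1)\le r(y)\le\xi$, so $\chi(z)=0$. If $s\le\delta$ and $t-u\le\eta/2$, then $t-v=(t-u)/(1-\eta)\le\eta$, so $D=0$. In Setting A, $D$ also vanishes when $s=0$. This proves item (i).

For item (ii), we may assume $y<Y$. The variable $Z=ks$ is a sum of independent indicators. Its mean is at most $\mu=Yk/m$, and $\mu\le\delta k/2$. Hence $\mathbb E[2^Z]\le e^\mu$. Markov's inequality for $2^Z-1$, with $\delta k\ge1$, gives
$$\Pr[s>\delta]\le\frac{e^\mu-1}{2^{\delta k}-1}\le\frac{2\mu\,e^{\delta k/2}}{2^{\delta k}}\le2\mu\,e^{-\eta^4k/6}.$$

The variable $t$ is an average of $\eta^2k$ independent indicators, and $\mathbb E[t]=u$. By Hoeffding's inequality,
$$\Pr[t-u>\eta/2]\le e^{-\eta^4k/2}.$$
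In Setting A, this event matters only together with the independent event $s>0$, whose probability is at most $\mu$. In Setting B, $\mu=6\eta k\ge1$. In either setting this case contributes at most $\mu e^{-\eta^4k/2}$, and item (ii) follows. ∎

**Lemma 4.** *Let $h$ be a set function that does not depend on $R$ or $G$, and let $\rho\ge\eta$. Suppose an algorithm makes at most $ne^{\eta^4k/20}$ queries to $g+h$ and returns $P$. Then*
$$\Pr\big[\,|P|\le\rho mk\ \text{ and }\ |P\cap R|>2\rho k\,\big]\le e^{-\eta^4k/20}.$$

*Proof.* Fix the random bits of the algorithm, and run it on $g_0+h$ up to the query limit. The queries and the output $P_0$ of this run do not depend on $R$ or $G$. The run on $g+h$ is identical unless $g$ and $g_0$ differ on one of these queries.

If $|P_0|\le\rho mk$, then $\mathbb E|P_0\cap R|\le\rho k$. The Chernoff bound then gives $\Pr[|P_0\cap R|>2\rho k]\le e^{-\rho k/3}$.

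Put $a=\eta^4k$, so that $a\ge\eta^{-2}\ge1024$. Then $Y\le3a$ and $k\le a^3$. By Lemma 3, a union bound, and $n\le2mk$, the probability in question is at most
$$6Yk^2e^{a/20-a/6}+e^{-a/3}\le19a^7e^{-a/15}e^{-a/20}\le e^{-a/20}.$$
Averaging over the random bits completes the proof. ∎

### 3.2 The Cost of the Solution

*Proof of Theorem 1.* Let $\eta$ be the power of two in $(\epsilon/32,\epsilon/16]$. Use Setting A, with $m$ and the dummy elements chosen to give $n$ elements in total. This is possible when $C$ is large enough. Define
$$f(S)=g(S)+\alpha(1-u),\qquad\tau=(1+\alpha)(1-6\eta).$$
The added term is non-negative and modular, so $f$ is non-negative and submodular by Lemma 1. The set $O$ has $u=\eta$, and Lemma 2(ii) gives
$$f(O)\ge\alpha(1-\eta)+1-6\eta\ge\tau.$$
Hence $OPT\le B$.

Let $|X|\le\alpha B$, so that $\phi(y)\le y\le\alpha(1+\eta)$. By Lemma 2(i),
$$f(X)\le(u+2\eta)\alpha(1+\eta)+\frac\eta4+\alpha(1-u)+s\le\alpha+4\alpha\eta+s.$$
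On the other hand, put $\beta=\frac\alpha{1+\alpha}+\epsilon\le1$. Then
$$\beta\tau\ge(1+\alpha)(\beta-6\eta)=\alpha+(1+\alpha)(\epsilon-6\eta)>\alpha+4\alpha\eta+4\eta.$$
Comparing the two displays shows that
$$\text{every }(\alpha,\beta)\text{-summary }P\text{ satisfies }|P\cap R|>4\eta k. \tag{3}$$

A set of size at most $\epsilon n/32$ has size at most $2\eta mk$. Lemma 4 with $\rho=2\eta$ now proves the theorem, since $\eta^4k=\Theta(\epsilon^4B)$. ∎

### 3.3 The Size of the Summary

When the cost of $X$ is unrestricted, about $k/\eta$ ordinary elements of $L$ can replace $R$. To prevent this, every element of $L$ is charged a penalty of order $\eta/k$. A non-negative function with values of order $1/\eta$ can carry this penalty on about $k/\eta^2$ elements, which explains the quadratic bound.

*Proof of Theorem 2.* Let $\eta$ be the power of two in $(50\epsilon,100\epsilon]$, so that $\eta\le2^{-8}$. Use Setting B, and define $f=g+h$ with
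$$h(S)=\frac3\eta\big(1-(u-\eta)_+\big)+3\eta(m-y).$$
The first term is a concave function of $|S\cap H|$, and the second is a constant plus a modular function. Both are non-negative. Hence $f$ is non-negative and submodular.

Since $\phi(y)\le\min\{y,3/\eta\}$ and $u+2\eta\le(u-\eta)_++3\eta$,
$$(u+2\eta)\phi(y)\le\frac3\eta(u-\eta)_++3\eta y.$$
It follows that $g_0+h\le V$ everywhere, where
$$V=\frac3\eta+3\eta m+\lambda+\delta_0=\frac{18}\eta+12\eta.$$

The set $O$ has $u=\eta$ and $y=1$, so $g_0(O)+h(O)\ge V-\lambda\eta^2-3\eta=V-6\eta$. Lemma 2(ii) then gives
$$f(O)\ge V+\tfrac34-22\eta\ge V+\tfrac58.$$
Set $\tau=V+\frac58$, so that $OPT\le B$.

We have $\tau\le18.75/\eta$ and $\epsilon<\eta/50$. Thus $\epsilon\tau<\frac38$, which gives $(1-\epsilon)\tau>V+\frac14$. By Lemma 2(i), $f(X)\le V+s$ for every $X$. Therefore
$$f(X)\ge(1-\epsilon)\tau\quad\Longrightarrow\quad|X\cap R|>k/4. \tag{4}$$

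Finally, $mk/8=k/(2\eta^2)\ge2^{-15}B/\epsilon^2$. Lemma 4 with $\rho=1/8$ completes the proof. ∎

### 3.4 The Algorithm FILTER

FILTER is the subroutine STREAM of Crawford (2021) with its parameters set separately. For $\alpha=1$ and unit costs, the algorithm and its guarantee are essentially those of Alaluf et al. (2020).

**Algorithm 1 (FILTER).** *Input:* $\tau$, $B$, $\alpha\ge1$, and an integer $\ell\ge2$.

1. Set $\theta\gets\frac{(1-1/\ell)\tau}{(1+\alpha)B}$ and $S_1,\dots,S_\ell\gets\emptyset$.
2. Add each arriving element $x$ to the first $S_j$ with $\Delta f(S_j,x)\ge\theta w(x)$. Discard $x$ if there is no such set.
3. Stop reading as soon as some $S_j$ has $w(S_j)\ge\alpha B$.
4. Return $P=S_1\cup\dots\cup S_\ell$.

#### 3.4.1 Theoretical Guarantees of FILTER

**Theorem 3.** *Suppose $B\ge OPT$. Then:*

*(i) FILTER makes one pass and $O(\ell n)$ queries, and $w(P)\le\ell\alpha B+w_{max}$.*

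*(ii) $P$ contains a set $X$ with $w(X)\le\alpha B+w_{max}$ and $f(X)\ge\left(1-\frac1\ell\right)\frac\alpha{1+\alpha}\tau$.*

*For unit costs and integral $\alpha B$, both terms $w_{max}$ can be dropped.*

*Proof.* Item (i) follows from the stopping rule. The value required in item (ii) equals $\theta\alpha B$. If reading stops because of $S_j$, then $X=S_j$ has at least this value.

Otherwise, every $S_j$ costs less than $\alpha B$. Let $S^*$ be an optimal cover. The sets $S_j$ are disjoint, so submodularity and non-negativity give
$$\sum_{j=1}^\ell\big(f(S^*\cup S_j)-f(S^*)\big)\ge f(S^*\cup P)-f(S^*)\ge-f(S^*).$$
Hence some $j$ has $f(S^*\cup S_j)\ge(1-1/\ell)\tau=\theta(1+\alpha)B$.

Put $Z=(S^*\cap P)\cup S_j$. Every $x\in S^*\setminus P$ was rejected by a subset of $S_j$, so $\Delta f(Z,x)<\theta w(x)$. Therefore
$$f(Z)\ge\theta\big((1+\alpha)B-w(S^*\setminus P)\big)\ge\theta\big(\alpha B+w(S^*\cap P)\big)\ge\theta\max\{\alpha B,w(Z)\}.$$
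If $w(Z)\le\alpha B$, take $X=Z$.

Otherwise, fix an order on $Z$, and let $a(x)$ be the marginal value of $x$ over its predecessors. By submodularity, $f(X)\ge f(\emptyset)+\sum_{x\in X}a(x)$ for all $X\subseteq Z$, with equality for $X=Z$. Sort $Z$ by decreasing $a(x)/w(x)$, and let $X$ be the shortest prefix of cost at least $\alpha B$. Then
$$f(X)\ge\frac{w(X)}{w(Z)}f(Z)\ge\theta\alpha B.$$

With unit costs and integral $\alpha B$, neither this prefix nor any $S_j$ overshoots $\alpha B$. ∎

For unit costs, let $\beta^*(\sigma,\alpha)$ be the supremum of those $\beta$ for which polynomially many queries suffice to find an $(\alpha,\beta)$-summary of size at most $\sigma B$, with probability at least $1/2$.

**Corollary 1.** *For all $\sigma,\alpha\ge1$,*
$$1-\beta^*(\sigma,\alpha)=\Theta\Big(\frac1\alpha+\frac1{\sqrt\sigma}\Big),\qquad\text{and}\qquad\lim_{\sigma\to\infty}\beta^*(\sigma,\alpha)=\frac{\alpha}{1+\alpha}.$$

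*Proof.* Theorem 1, with $n$ a large constant multiple of $B$, gives $\beta^*\le\alpha/(1+\alpha)$. Theorem 2, with $\epsilon=2^{-15}/\sqrt\sigma$, gives $1-\beta^*\ge2^{-15}/\sqrt\sigma$.

Conversely, for $\sigma\ge4$, run FILTER with $\ell=\lfloor\sqrt\sigma\rfloor$ and with $\min\{\lfloor\alpha\rfloor,\ell\}$ in place of $\alpha$. This gives $1-\beta^*=O(1/\alpha+1/\sqrt\sigma)$. For $\sigma<4$ that bound is trivial.

For the limit, use $\ell=\lfloor\sigma/\alpha\rfloor$, with $\lfloor\alpha B\rfloor/B$ in place of $\alpha$. The rounding loses at most $1/B$, and instances with $B$ below any fixed constant can be solved by enumeration. ∎

### 3.5 Explicitly Represented Functions

The limits on summaries remain when the algorithm can inspect a description of $f$. The proof is given in Section 4.

**Theorem 4.** *Suppose costs are unit and $f$ is given by a Boolean circuit that outputs rational values. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds either of the following with probability at least $1/2$:*

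*(i) An $\left(\alpha,\frac\alpha{1+\alpha}+\epsilon\right)$-summary of size at most $B^K$, for any fixed rational $\alpha\ge1$, fixed $0<\epsilon\le1/(1+\alpha)$, and fixed positive integer $K$;*

*(ii) A set of size at most $2^{-15}B/\epsilon^2$ that contains a set of value at least $(1-\epsilon)\tau$, for any fixed $0<\epsilon\le2^{-15}$.*

## 4 Additional Content to Section 3

### 4.1 Omitted Lemmas and Proofs

To prove Theorem 4, the sets $R$ and $G$ are made to encode a satisfying assignment of a formula. A codeword of length $j$ over $q$ symbols is identified with a transversal of $j$ blocks of size $q$.

Two decoding facts are needed. The second uses the codes of Parvaresh and Vardy (2005), with the argument of Guruswami et al. (2009).

**Lemma 5.** *There are codes for $d$-bit messages, with deterministic polynomial-time encoding and decoding, as follows.*

*(i) Fix $\zeta>0$ and a power of two $q$. There is $N=\mathrm{poly}(d)$ such that, for every multiple $j$ of $N$, there is a code with $j$ blocks of size $q$. Given a set $T$, its decoder lists all messages whose codeword $A$ satisfies*
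$$\frac{|T\cap A|}{j}\ge\frac{|T|}{qj}+\zeta.$$

*(ii) Fix $\delta>0$ and a positive integer $K$. For all sufficiently large $k\ge d^4$, there is a code with $k$ blocks of size $m$, where $k\le m\le\mathrm{poly}(k)$. Given $T$ with $|T|\le k^K$, its decoder lists all messages whose codeword $A$ satisfies $|T\cap A|>\delta k$.*

*Proof.* For item (i), we use the following result of Guruswami and Sudan (2000). For fixed $q$ and $\zeta$, there are explicit $q$-ary codes of length $N=\mathrm{poly}(d)$ for which all codewords agreeing with a given word in at least a $(1+\zeta)/q$ fraction of positions can be listed in polynomial time.

Repeat each codeword $j/N$ times. If the stated inequality holds, then it holds within one of the copies. So we may assume $j=N$.

Let $T_i$ be the part of $T$ in block $i$. Give each symbol $x$ of that block probability
$$\frac{q+q\cdot\mathbf 1[x\in T_i]-|T_i|}{q^2}.$$
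These probabilities are non-negative multiples of $q^{-2}$ and sum to one. All blocks can therefore be sampled from one common uniform seed in $\{1,\dots,q^2\}$. The expected agreement of the sampled word with $A$ is
$$\frac1q+\frac1q\Big(\frac{|T\cap A|}N-\frac{|T|}{qN}\Big)\ge\frac{1+\zeta}q.$$
Decoding all $q^2$ possible words thus finds $A$.

For item (ii), take a field $\mathbb F$ of characteristic two with $k\le|\mathbb F|<2k$, and an irreducible $E\in\mathbb F[x]$ of degree $d$. Put $\nu=\lceil\sqrt k\rceil$ and $J=2K+1$. Read a message as a polynomial $F$ of degree less than $d$, and let
$$F_i=F^{\nu^i}\bmod E\qquad(0\le i<J).$$
The blocks are copies of $\mathbb F^J$, indexed by $k$ distinct field elements. In block $a$, the codeword has the symbol $(F_0(a),\dots,F_{J-1}(a))$.

Since $\nu^J>|T|$, linear algebra gives a nonzero polynomial $Q$ in $J$ variables, of degree less than $\nu$ in each, that vanishes on all symbols in $T$. For large $k$, the univariate polynomial $Q(F_0,\dots,F_{J-1})$ has degree less than $J\nu d\le\delta k$. If $|T\cap A|>\delta k$, it is identically zero.

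In that case $F$ is a root, in the field $\mathbb F[x]/(E)$, of
$$Q(W,W^\nu,\dots,W^{\nu^{J-1}}).$$
Distinct monomials of $Q$ give distinct powers of $W$, so this polynomial is nonzero. Its degree is less than $\nu^J=\mathrm{poly}(k)$. In characteristic two, both constructing $E$ and finding these roots take deterministic polynomial time. ∎

*Proof of Theorem 4.* Consider formulas promised to have exactly one satisfying assignment. By Valiant and Vazirani (1986), finding that assignment in polynomial time with constant probability implies $\mathrm{NP}=\mathrm{RP}$.

Take such a formula with $d$ variables. For item (i), use the instance of Section 3.2, and for item (ii), use the instance of Section 3.3. Choose $k=\mathrm{poly}(d)$ large enough and divisible as the codes require. Let $G$ and $R$ be the following encodings of the satisfying assignment:

- $G$ uses Lemma 5(i), with $q=1/\eta$ and $\zeta=\eta/2$.
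- In Setting A, $R$ uses Lemma 5(ii), with $K+1$ in place of $K$.
- In Setting B, $R$ uses Lemma 5(i), with $q=m$ and $\zeta=\delta/2$.

The value $g(S)$ can be computed from the formula alone. If $y\ge Y$, return $g_0(S)$. Otherwise, decode $H\setminus S$ and $S\cap L$, and test every listed message against the formula. If one satisfies it, compute $G$ and $R$ and return $g(S)$. If none does, return $g_0(S)$.

To see that this is correct, suppose $g(S)\ne g_0(S)$. By Lemma 3(i), $y<Y$ and one of two cases holds:

- If $t-u>\eta/2$, then decoding $H\setminus S$ finds the assignment.
- If $s>\delta$, then decoding $S\cap L$ finds it. In Setting A this is because $|S\cap L|<Yk\le k^{K+1}$. In Setting B it is because $s-y/m\ge\delta/2$.

All values are rational with polynomial bit length. A circuit for $f$ can therefore be built in polynomial time.

Run the assumed algorithm on this circuit, and suppose it succeeds with output $P$. For item (i), $|P|\le B^K\le k^{K+1}$, and (3) gives $|P\cap R|>4\eta k>\delta k$. For item (ii), $|P|\le mk/8$, and (4) gives
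$$\frac{|P\cap R|}k-\frac{|P\cap L|}{mk}>\frac18\ge\frac\delta2.$$
In both cases, decoding $P\cap L$ finds the satisfying assignment. ∎
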